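\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\one}{\mathbf 1}

\title{Parameter Space Compression Is Global in Lattice Models\\ with Scale-Invariant Mixing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Parameter space compression is the proposal that the large-scale predictions of a model depend on a few governing parameters, however many microscopic couplings it has. The usual evidence, the spectrum of the Fisher information matrix, concerns infinitesimal changes of the couplings. We prove a version for finite changes. It applies to finite-range lattice models with finitely many spin states, in any dimension, under one hypothesis: on all large scales up to a power of the decimation spacing $b$, boundary conditions on a box change probabilities in the central box of half the size by at most a fixed factor. For large $b$ and systems of size polynomial in $b$, the members of a bounded family that satisfy this hypothesis fall into at most $b^K$ classes. Within a class the laws of the decimated spins agree to a prescribed inverse power of $b$, and the models are related, to the same accuracy, by local random changes of variables. The exponent $K$ does not depend on the number, range or strength of the couplings. Consequently a bounded number of expectation values fixes every prediction for the decimated spins to polynomial accuracy. We verify the hypothesis for the critical planar Ising and three- and four-state Potts models with arbitrary finite-range perturbations of strength $b^{-\varepsilon}$, for any fixed $\varepsilon>0$.
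\end{abstract}

A theory of a magnet or a fluid can be right about large distances while being wrong about nearly every microscopic coupling. Machta, Chachra, Transtrum and Sethna~\cite{MCTS} proposed that this fact has the same origin as the `sloppiness' of multiparameter models in other sciences~\cite{Gut}. They computed the Fisher information matrix (FIM) of a hopping model and of a thirteen-parameter Ising model. When the observations were coarsened, a few eigenvalues stayed large and the others shrank. From this they drew a general lesson: coarse observations compress a large parameter space onto a few governing parameters, and this is why prediction is possible.

The FIM compares a model with its infinitesimal neighbors, whereas the lesson concerns models that differ by finite amounts. Near a critical point the difference is serious. Linear response describes a system of side $L$ only in a window of parameters that shrinks as a power of $L$, and outside that window sloppy directions generate stiff ones at higher order. Covering a family with $N$ parameters by such windows takes a power of $L$ whose exponent is proportional to $N$. The set of predictions could therefore be thin at every point and still wind through many dimensions. Here we show that, under a mixing condition that holds at the standard planar critical points, it does not.

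Earlier work has approached this question from two sides. The infinitesimal picture has been developed through the renormalization group (RG) and information theory~\cite{BO,RMS,GBKR}; see~\cite{review} for a review. Rigorous global bounds are available for least-squares models whose predictions are analytic functions of an input such as time~\cite{QWTS}. On the other side, constructive methods prove universality for weak perturbations of the planar Ising model~\cite{GGM,OAI}. Those theorems identify the scaling limit, which we do not, but they concern one universality class near an exactly solved point. To our knowledge, no global bound on the effective number of parameters, uniform in the number of couplings, was known for a general class of critical models.

We consider spins $\sigma_x\in\{1,\dots,q\}$ on the torus $\T=(\Z/L\Z)^d$. A \emph{family} consists of a period $p$, which is a power of two, functions $\phi_1,\dots,\phi_N$ of the spins in $[0,w]^d$ for some integer $w\ge1$, and a closed cube $\Theta\subset\mathbb R^N$. Writing $T_z$ for translation by $z$, we set
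\begin{equation}
H_\theta=\sum_{z\in p\Z^d/L\Z^d}\ \sum_{i=1}^N\theta^i\,T_z\phi_i,
\qquad \mu_\theta\propto e^{-H_\theta},\qquad \theta\in\Theta .
\end{equation}
The family may contain every interaction of range $w$. As in~\cite{MCTS}, we coarsen by decimation. For $b$ a power of two dividing $L$, let $P^b_\theta$ be the law under $\mu_\theta$ of the spins on $b\Z^d$. We compare laws in total variation, $\TV(P,Q)=\max_E|P(E)-Q(E)|$, which controls all predictions at once.

Our hypothesis limits how much can be communicated across an annulus. Let $B_r=[-r,r]^d\cap\Z^d$, and let $\gamma_r^\theta(\,\cdot\mid\tau)$ be the Gibbs distribution in $B_r\subset\Z^d$ with boundary condition $\tau$. Fix a microscopic length $r_*$, which may depend on the family. Let $\Theta_M(R)$ be the set of $\theta\in\Theta$ for which
\begin{equation}\label{eq:RM}
\gamma_{2r}^\theta(\sigma_{B_r}=\xi\mid\tau)\le M\,\gamma_{2r}^\theta(\sigma_{B_r}=\xi\mid\tau')
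\end{equation}
for all $\xi,\tau,\tau'$ and all integers $r$ with $r_*\le r\le R$. We call this \emph{ratio mixing} up to scale $R$. It allows correlations that decay as a power of distance. It does not involve ferromagnetism, exact solvability or the existence of a scaling limit.

Finally, a \emph{local map of range $\rho$}, with $\rho$ a power of two, is a random change of variables $\sigma\mapsto\sigma'$. Each $\sigma'_x$ is computed from the spins in $x+B_\rho$ and from independent uniform random numbers attached to those sites, by a rule that commutes with translations by $\rho\Z^d$.

\begin{theorem}\label{thm:main}
Let $d\ge1$, $q\ge2$, $M\ge1$, $A\ge1$ and $0<\varepsilon\le1$. There is a number $K=K(d,q,M,A,\varepsilon)$ with the following property. For every family and every $r_*$ there are $b_0$ and $C$ such that, if $b\ge b_0$ is a power of two and $L\le b^A$ is a multiple of $b$, then $\Theta_M(b^\varepsilon)$ can be partitioned into at most $b^K$ classes, and any $\theta,\theta'$ in the same class satisfy:
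\begin{enumerate}
\item[(a)] $\TV(P^b_\theta,P^b_{\theta'})\le b^{-A}$;
\item[(b)] some local map of range at most $C\sqrt b$ sends $\mu_\theta$ to a law within $b^{-A}$ of $\mu_{\theta'}$ in total variation.
\end{enumerate}
\end{theorem}

The content of the theorem is that $K$ does not depend on the family. Counting distinguishable distributions is a standard way to measure the complexity of a model~\cite{MBP}, and a model with $N$ identifiable parameters has at least of order $b^{AN}$ of them at resolution $b^{-A}$. After coarsening, the count is no larger than that of a model with $K/A$ parameters. The parameter values being counted need not lie near any reference point. Part (b) says what the remaining microscopic differences are: they can be undone by a change of variables on a scale far below the scale of observation.

The count yields precise forms of three claims made for sloppy models.

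\begin{corollary}\label{cor}
In the setting of Theorem~\ref{thm:main} there are $k$, $A'$ and $K'$, depending only on $d,q,M,A,\varepsilon$, such that the following hold on $\Theta_M(b^\varepsilon)$ for large $b$.
\begin{enumerate}
\item[(i)] \emph{A few parameters govern.} There are functions $g_1,\dots,g_k$ of the decimated spins, bounded by $1$, such that if each $g_i$ has expectations within $b^{-A'}$ under $P^b_\theta$ and $P^b_{\theta'}$, then $\TV(P^b_\theta,P^b_{\theta'})\le5b^{-A}$.
\item[(ii)] \emph{Prediction is possible.} From $n$ independent samples one can estimate $P^b_\theta$ with expected total variation error at most $3b^{-A}+3\sqrt{K\log b/n}$.
\item[(iii)] \emph{Little is learned about the couplings.} For any prior, the mutual information between $\theta$ and $n\le b^A$ independent samples of $P^b_\theta$ is at most $K'\log b$.
\end{enumerate}
\end{corollary}

The quantity in (iii) is the one maximized over priors in~\cite{MTAM}. For the standard planar critical points the mixing hypothesis can be checked, and the results become unconditional.

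\begin{theorem}\label{thm:planar}
Let $d=2$, $q\in\{2,3,4\}$, $A\ge1$ and $0<\varepsilon\le1$. Fix a power of two $p$ and any finite list of local functions $\psi_i$. Consider all energies
\[
H=-\sum_{e=xy}J_e\one[\sigma_x=\sigma_y]-\sum_xh_x\one[\sigma_x=1]+\sum_z\sum_i t^i\,T_z\psi_i ,
\]
where the nearest-neighbor couplings $J_e\in[0,\log(1+\sqrt q)]$ and the fields $h_x\in[-1,1]$ are $p$-periodic, $h=0$ unless $q=2$, and $|t^i|\le b^{-\varepsilon}$. The conclusions of Theorem~\ref{thm:main} and Corollary~\ref{cor} hold on this whole set of parameters, with $K,k,A',K'$ depending only on $A$ and $\varepsilon$.
\end{theorem}

The value $\log(1+\sqrt q)$ is the critical coupling. The theorem thus covers a neighborhood of the critical point in the model of~\cite{MCTS}, and in every finite-range enlargement of that model, with couplings of either sign. The neighborhood shrinks as an arbitrarily small power of $b$, so it reaches far beyond linear response. The coarsening is essential. For $q=2$ and $t=0$, the $3p^2$ couplings and fields are Lipschitz functions of local probabilities under $\mu_\theta$, so the undecimated laws require at least a constant times $b^{3p^2A}$ classes.

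The proof does not construct a Hamiltonian for the decimated spins, which need not exist~\cite{EFS}. It has three ingredients. First, ratio mixing makes averaging across an annulus a Hilbert--Schmidt operator, so averaging across many nested annuli is very nearly of bounded rank. Second, a small perturbation of a model can be traded for its average, up to a quadratic error, by a local change of variables. This is a use of Wegner's redundant operators~\cite{Weg}. Third, we repeat the trade on a rapidly growing sequence of scales, as in Kolmogorov's Newton scheme~\cite{Kol}. At each scale we split every class into polynomially many subclasses and give each subclass a new reference model. Changing the reference is what makes the result global. The counting parallels the proof that compact invariant sets of maps with compact derivative have finite dimension~\cite{MP,Mane}.

Several things are left open. Our bound on $K$ is linear in $M$ but exponential in $dA/\varepsilon$, and $b_0$ depends on the family. We do not identify the governing parameters with scaling fields. We do not establish ratio mixing at any critical point with $d\ge3$; for Ising and Potts ferromagnets, Section~\ref{sec:planar} reduces it to a crossing estimate of hyperscaling type. Within these limits the lesson drawn in~\cite{MCTS} holds for finite changes of the couplings. The number of governing parameters is bounded in terms of what can cross an annulus, whatever the size of the microscopic description.

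\clearpage
\begin{center}{\large\textbf{Supplementary Information}}\end{center}

\section{Introduction}

This supplement contains the proofs. Section~\ref{sec:linear} shows that a box reveals only boundedly many numbers to its distant surroundings. Section~\ref{sec:moves} develops the changes of variables, and Section~\ref{sec:step} uses them to carry out one renormalization step. Section~\ref{sec:count} iterates the step and proves Theorem~\ref{thm:main} and Corollary~\ref{cor}. Section~\ref{sec:planar} proves Theorem~\ref{thm:planar}.

It suffices to prove Theorem~\ref{thm:main} for $\varepsilon=1$. For general $\varepsilon$, let $b'$ be the largest power of two not exceeding $b^\varepsilon$, and use that case with $b'$ and $2A/\varepsilon$ in place of $b$ and $A$. For large $b$ we have $(b')^{2A/\varepsilon}\ge b^A$. Moreover $\Theta_M(b^\varepsilon)\subset\Theta_M(b')$, and $P^b_\theta$ is a marginal of $P^{b'}_\theta$. We may also assume $r_*\ge w$, since increasing $r_*$ enlarges $\Theta_M(b)$.

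We therefore take $\varepsilon=1$ and put
\begin{equation}
a=6dA,\qquad m=\lceil256^aM\rceil,\qquad K=1+(q+1)am .
\end{equation}
Fix an integer $I\ge1$ with $aN(2/3)^I\le1$, and define scales and accuracies by
\begin{equation}
s_j=b^{\frac12(2/3)^{I-j}},\qquad \delta_j=s_j^{-a},\qquad 0\le j\le I .
\end{equation}
Then
\begin{equation}\label{eq:scales}
s_{j+1}=s_j^{3/2},\qquad s_I=\sqrt b,\qquad s_0^{aN}\le\sqrt b,\qquad \prod_{j<I}s_j\le b,\qquad L^d\le b^{a/6}.
\end{equation}

Constants in $O(\cdot)$ may depend on the family and on $r_*,d,q,M,A$. They never depend on $b$, $L$ or the parameter values. We always take $b$ large in terms of these constants. The number $I$ of stages does not depend on $b$, so constants are allowed to grow from one stage to the next. The norm $\|f\|$ is the supremum norm.

\section{Observing a box from far away}\label{sec:linear}

Write $\gamma_R^\theta f$ for the function $\tau\mapsto\gamma_R^\theta(f\mid\tau)$. These operators are contractions in the supremum norm, and $\gamma_R^\theta\gamma_r^\theta=\gamma_R^\theta$ for $r\le R$. When $R\le b/4$, the function $\gamma_R^\theta f$ is also the conditional expectation of $f$ under the torus measure $\mu_\theta$, given the spins outside $B_R$.

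The next lemma is the only place where the proof of Theorem~\ref{thm:main} uses ratio mixing. Iterating a compact operator across nested shells is familiar from elliptic equations~\cite{BH}. The conclusion resembles the phase-space conditions that give finitely many fields below each dimension in quantum field theory~\cite{HS,Bos}.

\begin{lemma}\label{lem:compact}
Let $\theta\in\Theta_M(b)$, let $r\ge r_*$ and $2r\le R\le b$, and suppose that $\sqrt M\,(8r/R)^{2a}\le\eta\le1$. The functions $f$ of the spins in $B_r$ with $\|f\|\le1$ can be sorted into at most $(5/\eta)^m$ groups, so that $\|\gamma_R^\theta f-\gamma_R^\theta f'\|\le4\eta$ whenever $f$ and $f'$ are in the same group.
\end{lemma}

\begin{proof}
Put $r_i=4^ir$, and let $n\ge0$ be the largest integer with $2r_n\le R$. Then $4^{-n}\le8r/R$. For $i\le n$, let $\lambda_i$ be the law of the spins in $B_{r_i}$ under $\gamma^\theta_{2r_i}$ with some fixed boundary condition. Let $S_i$ be the restriction of $\gamma^\theta_{2r_i}$ to functions of those spins. Since $w\le r$, the function $S_if$ depends only on the spins in $B_{r_{i+1}}$.

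By~\eqref{eq:RM}, $S_if(\tau)=\int\kappa_i(\tau,\xi)f(\xi)\,\lambda_i(d\xi)$, where $0\le\kappa_i\le M$ and $\int\kappa_i(\tau,\xi)\lambda_i(d\xi)=1$. Hence $\int\kappa_i(\tau,\xi)^2\lambda_i(d\xi)\le M$ for every $\tau$. This gives
\begin{equation}\label{eq:2infty}
\|S_if\|\le\sqrt M\,\|f\|_{L^2(\lambda_i)} .
\end{equation}
It also shows, for $i<n$, that the squares of the singular values of $S_i:L^2(\lambda_i)\to L^2(\lambda_{i+1})$ sum to at most $M$. By the inequality of arithmetic and geometric means, the product of its $m$ largest singular values is at most $(M/m)^{m/2}$.

This product is the norm of the $m$th exterior power, so it is submultiplicative. The $m$th singular value of $S=S_{n-1}\cdots S_0$ is therefore at most $(M/m)^{n/2}\le4^{-2an}$. Choose $S'$ of rank less than $m$ within this distance of $S$ in operator norm, and let $V$ be the range of $\gamma_R^\theta S_nS'$. We have $\gamma_R^\theta f=\gamma_R^\theta S_nSf$. By~\eqref{eq:2infty}, if $\|f\|\le1$ then $\gamma_R^\theta f$ lies within $\sqrt M\,4^{-2an}\le\eta$ of a point of $V$, and that point has norm at most $2$.

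The ball of radius $2$ in a normed space of dimension at most $m$ is covered by $(1+4/\eta)^m\le(5/\eta)^m$ balls of radius $\eta$. Each $\gamma_R^\theta f$ is within $2\eta$ of one of their centers. Group the functions accordingly.
\end{proof}

\section{Local changes of variables}\label{sec:moves}

We need a notion of equivalence between measures that survives the addition of an extensive perturbation. Closeness in total variation does not. We use chains in which consecutive measures have almost the same marginal on a grid, in the multiplicative sense.

A \emph{potential of type $(\rho,\delta)$}, where $\rho\le b$ is a power of two, is a sum $U=\sum_{x\in\T}U_x$ with three properties: $U_x$ depends on the spins in $x+B_\rho$; $\|U_x\|\le\delta$; and $U_{x+z}=T_zU_x$ for $z\in\rho\Z^d$. We may always replace $\rho$ by a larger power of two. We write $\nu[U]$ for the probability measure proportional to $\nu e^{-U}$.

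A \emph{grid of mesh $\ell$}, where $\ell$ is a power of two with $2w<\ell\le b/2$, is a translate of
\[
G=\{x\in\T:\ x_i\bmod\ell\in[0,w)\text{ for some }i\}.
\]
Its complement is a union of cubes, called \emph{cells}. No term of $H_\theta$ involves two cells. Under $\mu_\theta$, the cells are thus independent given the spins on $G$.

Let $s_0\le s\le\sqrt b$. We call $(\nu,G)$ \emph{tame at scale $s$} if $G$ has mesh $\ell=O(s)$ and $\nu=\mu_\theta[U^1+\dots+U^n]$ for some $\theta\in\Theta$ and some $n=O(1)$, where each $U^i$ has a type $(\rho,\delta)$, depending on $i$, with
\begin{equation}\label{eq:weak}
\rho=O(s),\qquad(\ell+\rho)^{2d}\,\delta=O(1/s_0).
\end{equation}
A \emph{move at scale $s$} between $\nu$ and $\nu'$ is a grid $G$ such that $(\nu,G)$ and $(\nu',G)$ are both tame at scale $s$, and the marginals of $\nu$ and $\nu'$ on $G$ have ratio $1+O(b^{-a})$ at every configuration. We write $\nu\sim_s\nu'$ if the two measures are joined by $O(1)$ such moves, possibly none.

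This relation is symmetric, and chains can be concatenated. It remains true when $s$ is increased, because the smallness condition in~\eqref{eq:weak} does not involve $s$. A measure in a chain may use different values of $\theta$ in its two adjacent moves.

\subsection{Conditioning on a grid}

We use Dobrushin's comparison theorem~\cite[Theorem 8.20]{Geo}. Let $P$ and $P'$ be strictly positive laws on a finite product of finite sets, with one-coordinate conditional laws $P_i(\cdot\mid\omega)$ and $P'_i(\cdot\mid\omega)$. Let $\mathsf C_{ij}$ be the largest change of $P_i(\cdot\mid\omega)$, in total variation, when only $\omega_j$ is changed. Let $\beta_j=\max_\omega\TV(P_j(\cdot\mid\omega),P'_j(\cdot\mid\omega))$. If all row sums of $\mathsf C$ are less than one, then
\begin{equation}\label{eq:Dob}
|P(f)-P'(f)|\le\sum_{i,j}\mathrm{osc}_i(f)\sum_{n\ge0}(\mathsf C^n)_{ij}\,\beta_j ,
\end{equation}
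where $\mathrm{osc}_i(f)$ is the largest change of $f$ when only coordinate $i$ is changed.

\begin{lemma}\label{lem:local}
Let $(\nu,G)$ be tame at scale $s$, and let $\rho=O(s)$. There is $\rho'=O(s)$, with $\rho'\ge\rho$, for which the following holds. Let $G'$ be the union of $G$ with any set of cells, and let $f$ depend on the spins in $x+B_\rho$. If $\tau$ and $\tau'$ are configurations on $G'$ that agree in $x+B_{\rho'}$, then
\[
|\nu(f\mid\tau)-\nu(f\mid\tau')|\le b^{-2a}\|f\|.
\]
\end{lemma}

\begin{proof}
Apply~\eqref{eq:Dob} to $\nu(\cdot\mid\tau)$ and $\nu(\cdot\mid\tau')$, taking the cells outside $G'$ as coordinates. Two cells interact only through the potentials. So $\mathsf C_{ij}$ is at most a constant times the sum of the norms of the terms that involve both cells. A potential of type $(\rho_1,\delta)$ has $O((\ell+\rho_1)^d)$ terms involving a given cell, and each of them involves $O(\rho_1^d)$ cells. By~\eqref{eq:weak}, the row sums of $\mathsf C$ are $O(1/s_0)$.

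Furthermore, $\mathsf C_{ij}=0$ unless the two cells are within distance $O(s)$. Likewise $\beta_j=0$ unless cell $j$ is within distance $O(s)$ of the complement of $x+B_{\rho'}$. Given a constant $n_0$, we can therefore choose $\rho'=O(s)$ so that all terms with $n<n_0$ in~\eqref{eq:Dob} vanish. The function $f$ involves $O(b^{d/2})$ cells, so the remaining terms sum to $O(b^{d/2}s_0^{-n_0})\|f\|$. Since $s_0$ is a fixed positive power of $b$, a large enough constant $n_0$ gives the claim.
\end{proof}

\subsection{Carrying a perturbation along a chain}

\begin{lemma}\label{lem:transport}
Suppose that $\nu\sim_s\nu'$, and let $W$ have type $(O(s),\delta)$ with $s^{2d}\delta=O(1/s_0)$. Then $\nu[W]\sim_s\nu'[W']$ for some $W'$ of type $(O(s),\delta)$. If the chain is a single move with grid $G$, we can arrange that for every $x$
\begin{equation}\label{eq:Wprime}
\|W'_x\|\le\|W_x\|,\qquad\Bigl\|W'_x-\int_0^1\nu[tW](W_x\mid\sigma_G)\,dt\Bigr\|\le b^{-2a}.
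\end{equation}
\end{lemma}

\begin{proof}
It suffices to treat one move and repeat $O(1)$ times. Let $V_x$ be the integral in~\eqref{eq:Wprime}. Differentiating $-\log\nu(e^{-tW}\mid\sigma_G)$ in $t$ gives
\[
\sum_xV_x=-\log\nu(e^{-W}\mid\sigma_G).
\]
The pairs $(\nu[tW],G)$ are tame at scale $s$, uniformly in $t\in[0,1]$. Take $\rho'=O(s)$ from Lemma~\ref{lem:local}, and enlarge it to a power of two that is a period of $\nu$, $W$ and $G$. Define $W'_x$ by evaluating $V_x$ after setting all spins outside $x+B_{\rho'}$ to $1$. Then $W'$ has type $(\rho',\delta)$, depends only on $\sigma_G$, and satisfies~\eqref{eq:Wprime}.

The marginal of $\nu[W]$ on $G$ is proportional to that of $\nu$ times $\exp(-\sum_xV_x)$. The marginal of $\nu'[W']$ is proportional to that of $\nu'$ times $\exp(-W')$. The two exponents differ by at most $L^db^{-2a}\le b^{-a}$, so the normalized marginals have ratio $1+O(b^{-a})$. Both new pairs are tame.
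\end{proof}

\subsection{From moves to local maps}

Equivalence under local random maps is also used to classify mixed quantum states~\cite{CPG}. The sampling procedure below is the usual one for states with short-range conditional correlations; compare~\cite{BK}.

\begin{lemma}\label{lem:map}
If $\nu\sim_s\nu'$, then a local map of range $O(s)$ sends $\nu$ to a law within $O(b^{-a})$ of $\nu'$.
\end{lemma}

\begin{proof}
A composition of $O(1)$ local maps of range $O(s)$ is another one, and random maps contract total variation. So we need only treat one move, with grid $G$. Keeping $\sigma_G$ and resampling the other spins from $\nu'(\cdot\mid\sigma_G)$ sends $\nu$ to within $O(b^{-a})$ of $\nu'$. We must do this resampling locally.

Let $\rho$ be a power of two, with $s\le\rho=O(s)$, that is a period of $G$ and $\nu'$. For $z\in\rho\Z^d$, let the block $\Lambda_z$ be the union of the cells whose lowest corner lies in $z+[0,\rho)^d$. Then $\Lambda_z\subset z+B_{2\rho}$. Let $\rho'\ge2\rho$ be a power of two supplied by Lemma~\ref{lem:local} for $(\nu',G)$ and radius $2\rho$. Color $z$ by its residue modulo $4\rho'$. There are $O(1)$ colors, and $z+B_{\rho'}$ meets no other block of the color of $z$.

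Treat the colors in turn. Resample each block $\Lambda_z$ of the current color, independently, from its $\nu'$-conditional law given $G$ and the blocks of earlier colors. In evaluating that law, first set the conditioning spins outside $z+B_{\rho'}$ to $1$. This defines a local map of range $O(s)$.

Compare it with exact sampling, one block at a time and color by color. The exact procedure also conditions on earlier blocks of the same color. The law that we use for $\Lambda_z$ is an average of such exact conditional laws, over conditionings that agree with the true one in $z+B_{\rho'}$. By Lemma~\ref{lem:local}, applied to indicator functions, it is within $b^{-2a}$ of the exact law. Coupling block by block, the total error is at most $L^db^{-2a}\le b^{-a}$.
\end{proof}

\section{One renormalization step}\label{sec:step}

Fix $j<I$ and a power of two $\rho$ with $s_j\le\rho=O(s_j)$. Let $R$ be the largest power of two not exceeding $s_{j+1}$. A potential $U$ of type $(\rho,O(\delta_j))$ is generated by a single function:
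\begin{equation}\label{eq:u}
u=\sum_{x\in[0,\rho)^d}U_x,\qquad U=\sum_{z\in\rho\Z^d}T_zu .
\end{equation}
Here $u$ depends on the spins in $B_{2\rho}$, and $\|u\|=O(\rho^d\delta_j)$. The next lemma says that, up to moves and a quadratic error, only the distant average of $u$ matters.

\begin{lemma}\label{lem:step}
Fix $\theta\in\Theta$. To each potential $U$ of type $(\rho,O(\delta_j))$ one can assign a potential $U'$ with $\mu_\theta[U]\sim_{s_{j+1}}\mu_\theta[U']$, in such a way that for any two such potentials $U$ and $\tilde U$, the difference $U'-\tilde U'$ has type
\[
\Bigl(O(s_{j+1}),\ \|\gamma^\theta_{R/8}(u-\tilde u)\|+O(\delta_{j+1})\Bigr).
\]
\end{lemma}

\begin{proof}
For $e\in\{0,1\}^d$, let $G_e$ be the standard grid of mesh $R$ translated by $eR/2$. For $z\in\rho\Z^d$, choose $e(z)$ so that each coordinate $z_i$ is at distance at least $R/4$ from $e_i(z)R/2+R\Z$, and make this choice $R$-periodic. Then $z+B_{R/8}$ lies in one cell $Q_z$ of $G_{e(z)}$. In particular $T_zu$ depends only on the spins in $Q_z$.

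Write $U=\sum_eU^e$, where $U^e$ has the term $T_zu$ at each site $z$ with $e(z)=e$, and zero terms elsewhere. Each $U^e$ has type $(R,O(s_j^d\delta_j))$. Since
\[
s_{j+1}^{2d}\,s_j^d\,\delta_j=s_j^{4d-a}\le1/s_0,
\]
potentials of this size and of range $O(R)$ satisfy~\eqref{eq:weak} for the grids $G_e$.

We replace the $2^d$ potentials $U^e$ one at a time. When the turn of $e$ comes, the current measure is $\mu_\theta[X+U^e]$. Here $X$ is the sum of the replacements already made and the other potentials not yet treated. Put $\nu=\mu_\theta[X]$. The grid $G_e$ is a move from $\nu$ to itself. Lemma~\ref{lem:transport} with $W=U^e$ gives $\nu[U^e]\sim_{s_{j+1}}\nu[W']$, and $W'$ is the replacement for $U^e$. Its nonzero terms are indexed by the same sites $z$, have range $O(R)$, and have norm at most $\|u\|$. So the procedure can continue. Let $U'=\sum_zU'_z$ be the sum of all the replacements.

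It remains to estimate $U'_z$. Let $e=e(z)$, and take $X$ and $\nu$ as they were at the turn of $e$. The cell $Q_z$ is involved in $O((R/\rho)^d)$ nonzero terms of $X+tU^e$, of total norm $O(R^d\delta_j)$. Given all other spins, the law of $Q_z$ under $\nu[tU^e]$ thus has density $1+O(R^d\delta_j)$ with respect to its law under $\mu_\theta$. The latter depends only on $\sigma_{G_e}$. Averaging over the other cells and using~\eqref{eq:Wprime}, we obtain
\begin{equation}\label{eq:lin}
U'_z=\mu_\theta(T_zu\mid\sigma_{G_e})+O(R^d\rho^d\delta_j^2)+O(b^{-2a}).
\end{equation}
Both errors are $O(\delta_{j+1})$. Indeed $R^d\rho^d\delta_j^2=O(s_j^{5d/2-2a})$, while $\delta_{j+1}=s_j^{-3a/2}$ and $a\ge6d$.

Finally, $z\in p\Z^d$, and $G_e$ does not meet $z+B_{R/8}$. By the tower property,
\[
\mu_\theta(T_zu\mid\sigma_{G_e})=\mu_\theta\bigl(T_z\gamma^\theta_{R/8}u\mid\sigma_{G_e}\bigr).
\]
Subtracting~\eqref{eq:lin} for $\tilde U$ from~\eqref{eq:lin} for $U$ gives the claim.
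\end{proof}

\section{Counting models after coarsening}\label{sec:count}

\subsection{Classes up to a change of variables}

\begin{proposition}\label{prop:ind}
For each $j\le I$, the set $\Theta_M(b)$ can be partitioned into at most $b\prod_{i<j}s_i^{am}$ classes with the following property. Each class contains a reference point $\theta_0$ such that every $\theta$ in the class satisfies
\[
\mu_\theta\sim_{s_j}\mu_{\theta_0}[U_\theta]
\]
for some potential $U_\theta$ of type $(O(s_j),O(\delta_j))$.
\end{proposition}

\begin{proof}
For $j=0$, cut $\Theta$ into cubes of side at most $\delta_0$. By~\eqref{eq:scales} their number is $O(\sqrt b)\le b$. The classes are the nonempty intersections of these cubes with $\Theta_M(b)$. Choose any reference point in each class and take $U_\theta=H_\theta-H_{\theta_0}$. No moves are needed.

Assume the statement for some $j<I$, and consider one class. Choose a common $\rho$, with $s_j\le\rho=O(s_j)$, for all the $U_\theta$, and let $u_\theta$ be as in~\eqref{eq:u}. Lemma~\ref{lem:step}, applied at $\theta_0$, gives potentials $U'_\theta$ with
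\begin{equation}\label{eq:afterstep}
\mu_\theta\sim_{s_{j+1}}\mu_{\theta_0}[U'_\theta].
\end{equation}

Apply Lemma~\ref{lem:compact} at $\theta_0$, with radii $2\rho$ and $R/8$ and with $\eta=s_j^{-d-a/2}$. This is allowed because $\sqrt M(128\rho/R)^{2a}=O(s_j^{-a})$, whereas $\eta\ge s_j^{-2a/3}$. The functions $u_\theta$ have a common bound $O(s_j^d\delta_j)$. After dividing by this bound, we split the class into at most $(5/\eta)^m\le s_j^{am}$ subclasses, within each of which
\[
\|\gamma^{\theta_0}_{R/8}(u_\theta-u_{\theta'})\|=O(\eta\,s_j^d\delta_j)=O(\delta_{j+1}).
\]

Choose a new reference point $\theta_1$ in each subclass. For $\theta$ in that subclass, put $W=U'_\theta-U'_{\theta_1}$. By Lemma~\ref{lem:step}, $W$ has type $(O(s_{j+1}),O(\delta_{j+1}))$. Read~\eqref{eq:afterstep} for $\theta_1$ backwards, as a chain from $\mu_{\theta_0}[U'_{\theta_1}]$ to $\mu_{\theta_1}$. Since $s_{j+1}^{2d}\delta_{j+1}\le1/s_0$, Lemma~\ref{lem:transport} carries $W$ along this chain. Therefore
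\[
\mu_\theta\ \sim_{s_{j+1}}\ \mu_{\theta_0}[U'_{\theta_1}+W]\ \sim_{s_{j+1}}\ \mu_{\theta_1}[W'],
\]
with $W'$ of type $(O(s_{j+1}),O(\delta_{j+1}))$. This is the statement for $j+1$.
\end{proof}

The number $N$ enters the count only at stage $0$, where it is paid for at a very low accuracy. Taking $N$ larger adds stages, but by~\eqref{eq:scales} their total cost is at most $b^{am}$ however many there are.

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
At stage $I$ there are at most $b^{1+am}$ classes. The entire sum $U_\theta$ now has norm $O(L^db^{-a/2})=O(b^{-2A})$. Hence $\TV(\mu_{\theta_0}[U_\theta],\mu_{\theta_0})=O(b^{-2A})$. Lemma~\ref{lem:map} gives local maps of range $O(\sqrt b)$ that send $\mu_{\theta_0}$ to $\mu_\theta$, and $\mu_\theta$ to $\mu_{\theta_0}$, each with error $O(b^{-2A})$. Composing two such maps proves (b). It remains true if the classes are subdivided.
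\end{proof}

\subsection{The decimated spins}

A change of variables alters the spins that are observed. We record this alteration with boundedly many further numbers.

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Fix a class at stage $I$, with reference point $\theta_0$. For $\theta$ in the class, take the local map $\sigma\mapsto\sigma'$ that sends $\mu_{\theta_0}$ to within $O(b^{-2A})$ of $\mu_\theta$. We may give all these maps a common range $\rho$ with $r_*\le\rho=O(\sqrt b)$. For $y\in\{1,\dots,q\}$, let $f^y_\theta(\sigma)$ be the conditional probability that $\sigma'_0=y$. This is a function of the spins in $B_\rho$, with values in $[0,1]$.

Given $\sigma$, the spins $\sigma'_z$ with $z\in b\Z^d$ are independent, since they use disjoint random numbers. Their laws are $y\mapsto T_zf^y_\theta$, since $\rho$ divides $b$. Under $\mu_{\theta_0}$, the boxes $z+B_{b/4}$ are conditionally independent given the spins outside their union. So the decimated output has the law
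\begin{equation}\label{eq:mixture}
\tilde P_\theta\bigl((y_z)_z\bigr)=\mu_{\theta_0}\Bigl(\prod_{z}T_z\gamma^{\theta_0}_{b/4}f_\theta^{y_z}\Bigr),
\end{equation}
and $\TV(\tilde P_\theta,P^b_\theta)=O(b^{-2A})$.

Apply Lemma~\ref{lem:compact} at $\theta_0$, once for each $y$, with radii $\rho$ and $b/4$ and with $\eta=b^{-a/2}$. This is allowed because $\sqrt M(32\rho/b)^{2a}=O(b^{-a})$. The class splits into at most $(5/\eta)^{qm}\le b^{qam}$ subclasses. For $\theta$ and $\theta'$ in one subclass, the laws~\eqref{eq:mixture} are mixtures of product measures with the same mixing measure, and corresponding factors are within $2q\eta$ in total variation. Hence $\TV(\tilde P_\theta,\tilde P_{\theta'})\le2q\eta L^d=O(b^{-2A})$. For large $b$ this proves (a). The total number of classes is at most $b^{1+am+qam}=b^K$.
\end{proof}

\subsection{Governing parameters, prediction and inference}

\begin{proof}[Proof of Corollary~\ref{cor}]
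We return to general $\varepsilon$. Write $K(A)$ for the exponent in Theorem~\ref{thm:main}, with $d,q,M,\varepsilon$ fixed. The theorem applies to the same $b$ and $L$ with any larger value of $A$. Choose one decimated law from each class at accuracy $b^{-A}$. Call these $P_1,\dots,P_D$, where $D\le b^K$, and let $E_{ij}$ be the set of configurations on which $P_i>P_j$. Thus $P_i(E_{ij})-P_j(E_{ij})=\TV(P_i,P_j)$.

(i) We use a random projection, in the spirit of Ma\~n\'e's projection theorem~\cite{Mane}. Call two of our decimated laws $P,P'$ \emph{far} if $\TV(P,P')>5b^{-A}$. If $P_i$ and $P_j$ represent their classes, then $P(E_{ij})-P'(E_{ij})>b^{-A}$. Let
\[
g=D^{-2}\sum_{i,j}c_{ij}\one_{E_{ij}},
\]
with the $c_{ij}$ independent and uniform on $[-1,1]$, so that $\|g\|\le1$. Put $A'=2K+A+2$. For a far pair, condition on all coefficients except the relevant $c_{ij}$. This gives
\[
\Pr\bigl(|P(g)-P'(g)|\le5b^{-A'}\bigr)\le5D^2b^{A-A'}\le1/b .
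\]

Now take the partition at accuracy $b^{-A'}$. For each pair of its classes that contains a far pair, fix one such far pair. Let $g_1,\dots,g_k$ be independent copies of $g$, with $k>2K(A')$. By the union bound, with positive probability every fixed pair has expectations more than $5b^{-A'}$ apart for some $g_l$. Fix such a choice. Moving within a class changes an expectation by at most $2b^{-A'}$. Every far pair therefore has expectations more than $b^{-A'}$ apart for some $g_l$.

(ii) This is Yatracos's minimum distance estimate~\cite{Yat}. Let $P$ be the true law and $\hat P$ the empirical law, and put $\Delta=\max_{i,j}|\hat P(E_{ij})-P(E_{ij})|$. Choose $l$ to minimize $\max_{i,j}|P_l(E_{ij})-\hat P(E_{ij})|$. The representative of the true class makes this quantity at most $b^{-A}+\Delta$. So $P_l$ is within $2(b^{-A}+\Delta)$ of that representative, and $\TV(P_l,P)\le3b^{-A}+2\Delta$. Hoeffding's maximal inequality bounds the mean of $\Delta$ by $\sqrt{\log(2D^2)/(2n)}$, which gives the claim.

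(iii) Use the theorem with $A''=(d+2)A$, and put $\eta=2b^{-A''}$. Let $Z$ be the index of the representative law nearest to $P^b_\theta$, with ties broken by order. The entropy of $Z$ is at most $K(A'')\log b$. Given $Z$, each possible $P^b_\theta$ is within $\eta$ of the conditional mixture of these laws.

By Fano's inequality for an optimal coupling, two such laws have entropies that differ by at most $\eta L^d\log q+O(\eta\log(1/\eta))$. This bounds the information that one sample carries about $\theta$ given $Z$. The samples are independent given $\theta$, so $n$ of them carry at most $n$ times as much. For $n\le b^A$ this is $o(1)$. Thus $K'=K(A'')+1$ suffices.
\end{proof}

\section{Critical points: The Ising and Potts models}\label{sec:planar}

Ratio mixing is known for the edges of the critical planar random-cluster model~\cite{DST}. We need it for spins, with arbitrary colors on the boundary, and for $q=2$ with arbitrary fields. The reduction to a crossing estimate works in every dimension. We use the FKG inequality and the usual monotonicity of random-cluster measures in the couplings and boundary conditions~\cite{Gri}.

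Consider a nearest-neighbor Potts model with couplings $J_e\ge0$, and let $r\ge3$. Let $\mathcal E$ be the set of edges with an endpoint in $B_{2r}\setminus B_r$. Let $\varphi$ be the zero-field random-cluster measure on $\mathcal E$, with edge weights $e^{J_e}-1$ and cluster weight $q$, in which all inner and outer boundary sites are wired together. Call $|x|_\infty$ the level of $x$, and put
\[
l_0=r,\qquad l_1=\lfloor4r/3\rfloor,\qquad l_2=\lfloor5r/3\rfloor,\qquad l_3=2r+1 .
\]
Let $\mathcal E_i$ consist of the edges of $\mathcal E$ whose higher endpoint has level in $(l_{i-1},l_i]$. Let $\mathcal N_i$ be the event that no open path in $\mathcal E_i$ joins level $l_{i-1}$ to level $l_i$. Paths are lattice paths and do not use the wiring.

\begin{proposition}\label{prop:RM}
If $\varphi(\mathcal N_i)\ge c$ for $i=1,2,3$, then~\eqref{eq:RM} holds at this value of $r$ with $M=c^{-6}$. For $q=2$ it holds with $M=c^{-12}$ after arbitrary external fields are added.
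\end{proposition}

\begin{proof}
Let $Z(\xi,\tau)$ be the partition function of the annulus, with inner boundary condition $\xi$ and outer boundary condition $\tau$. Given $\tau$, the law of $\xi$ is proportional to $v(\xi)Z(\xi,\tau)$, where $v$ is the Boltzmann weight inside $B_r$. It suffices to show that
\begin{equation}\label{eq:cross}
Z(\xi,\tau)Z(\xi',\tau')\le M\,Z(\xi,\tau')Z(\xi',\tau).
\end{equation}
Multiplying by $v(\xi)v(\xi')$ and summing over $\xi'$ then gives~\eqref{eq:RM}.

\emph{Zero field.} The Fortuin--Kasteleyn expansion gives $Z(\xi,\tau)=Z_*\,\varphi(\mathcal D)$. Here $Z_*$ does not depend on $\xi$ or $\tau$, and $\mathcal D$ is the decreasing event that no open path joins boundary sites of different colors.

Let $E_\xi$ be the event that $\mathcal N_1$ holds and no open path in $\mathcal E_1$ joins inner sites of different colors. Define $F_\tau$ in the same way from $\mathcal N_3$, $\mathcal E_3$ and the outer sites. Both events are decreasing, and $\mathcal D\cap\mathcal N_1\cap\mathcal N_3=E_\xi\cap F_\tau$. By FKG,
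\begin{equation}\label{eq:FKG}
\varphi(E_\xi)\varphi(F_\tau)\le\varphi(\mathcal D)\le c^{-2}\varphi(E_\xi\cap F_\tau).
\end{equation}

Let $\varphi^0$ be $\varphi$ conditioned on all edges of $\mathcal E_3$ being closed. By monotonicity, $\varphi(E_\xi\mid F_\tau)\le\varphi^0(E_\xi)$. We claim that $\varphi(E_\xi)\ge c\,\varphi^0(E_\xi)$.

To see this, let $\mathcal C$ be the set of sites joined to level $l_2$ by open paths in $\mathcal E_2$, including that level itself. Reveal $\mathcal E_3$ and the edges of $\mathcal E_2$ that touch $\mathcal C$. This determines whether $\mathcal N_2$ holds. On $\mathcal N_2$, the set $\mathcal C$ does not reach level $l_1$, and the revealed open edges share no site with the unrevealed edges. They are attached to them at most at the single wired vertex. The conditional law of the unrevealed edges is thus the same as if all revealed edges were closed. Under that law $E_\xi$ has probability at least $\varphi^0(E_\xi)$. Since $\varphi(\mathcal N_2)\ge c$, the claim follows.

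Combining these bounds with~\eqref{eq:FKG}, we find
\[
\varphi(E_\xi)\varphi(F_\tau)\le Z(\xi,\tau)/Z_*\le c^{-3}\varphi(E_\xi)\varphi(F_\tau).
\]
This gives~\eqref{eq:cross} with $M=c^{-6}$.

\emph{Fields, for $q=2$.} Write the spins as $\pm1$. For $\tau\ge\tau'$, the ratio $Z(\xi,\tau)/Z(\xi,\tau')$ is the expectation of an increasing function of the spins in the annulus. It is therefore increasing in $\xi$. The same holds with the two boundaries exchanged. Hence
\[
\Gamma(\xi,\tau)=\log\frac{Z(\xi,\tau)\,Z(-,-)}{Z(\xi,-)\,Z(-,\tau)}
\]
is increasing in each argument, and lies between $0$ and $\Gamma_*=\Gamma(+,+)$. It follows that~\eqref{eq:cross} holds with $M=e^{2\Gamma_*}$.

Contract the inner boundary to one vertex $x$ and the outer boundary to one vertex $y$. The marginal law of $(\sigma_x,\sigma_y)$ is a two-spin Ising model with coupling $\Gamma_*/4$ and some effective fields. Add fields at $x$ and $y$ that cancel these. The covariance of the two spins is then $\tanh(\Gamma_*/4)$.

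Ding, Song and Sun~\cite[Corollary 1.3]{DSS} proved that in a finite Ising ferromagnet, the covariance of two spins in arbitrary external fields is at most their covariance in zero field. So $\Gamma_*$ is at most its zero-field value, which is at most $\log c^{-6}$ by the first part.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:planar}]
We use the box-crossing theorem of Duminil-Copin, Sidoravicius and Tassion~\cite[property P5]{DST}. For the critical random-cluster model on $\Z^2$ with $1\le q\le4$, and for each $\alpha>0$, the rectangle $[0,\alpha n]\times[0,n]$ is crossed horizontally with probability bounded away from $0$ and $1$. The bounds are uniform in $n$ and in the boundary conditions on $[-n,(\alpha+1)n]\times[-n,2n]$. By self-duality and monotonicity, the lower bound also holds for dual crossings, and it persists when any couplings are decreased.

For $r$ larger than an absolute constant $r_*$, dual crossings of four rectangles of fixed aspect ratio, placed well inside a shell, form a circuit that blocks it. By FKG, $\varphi(\mathcal N_i)\ge c$ for an absolute $c>0$, whenever all $J_e\le\log(1+\sqrt q)$. By Proposition~\ref{prop:RM}, every model of the theorem with $t=0$ satisfies~\eqref{eq:RM} for all $r\ge r_*$, with $M_0=c^{-12}$.

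If $r\le b^{\varepsilon/4}$, the terms $t^iT_z\psi_i$ that involve $B_{2r}$ have total norm $O(r^2b^{-\varepsilon})=O(b^{-\varepsilon/2})$. They change the probabilities in~\eqref{eq:RM} by a factor $1+o(1)$. For large $b$, all the models of the theorem therefore lie in $\Theta_{2M_0}(b^{\varepsilon/4})$, and Theorem~\ref{thm:main} and Corollary~\ref{cor} apply.
\end{proof}

\end{document}
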